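# Sharp Bounds on Controllability Scores and Their Critical Time Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A centrality value is hard to interpret unless its possible range is known. We determine how large the Volumetric Controllability Score (VCS) and the Average Energy Controllability Score (AECS) of one node can be among all real $n$-node systems $\dot x=Ax$ with $T\|A\|\le\tau$, where $T$ is the terminal time. Each score has a critical value of $\tau$, up to and including which every score is $O(1/n)$. For each fixed $\tau$ above the respective critical value, the largest VCS is asymptotic to $\log n/(2n\log\log n)$, and the largest AECS has order $\sqrt{\log n/(n\log\log n)}$. We bound the critical values but do not compute them exactly. When $\tau/\log n\to\infty$, the largest VCS is asymptotic to $\min\{1,\tau/(\pi n)\}$. One node can receive almost the whole VCS only from $\tau\sim\pi n$ onward, whereas for AECS this becomes possible at $\tau\sim\frac12\log n$.

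**Index Terms:** Centrality, controllability scores, linear network systems, optimal design

## I. Introduction

A centrality measure should single out influential nodes. To judge whether a node really stands out, one must know how far the measure allows any node to rise above the average. For measures based on controllability, the answer should depend on the time available for an input to spread.

Sato and Terasaki [1] defined two such measures, VCS and AECS, for the network system
$$\dot x(t)=Ax(t),\qquad A\in\mathbb R^{n\times n}.$$
Both are optimal divisions of a unit input budget among the nodes. Sato and Kawamura [2] showed that, for a fixed network, both become uniform as $T\to0$. In their brain-network data, VCS varied over a narrower range than AECS, and the eigenvalues of single-node Gramians decayed rapidly.

These observations suggest a question: *how much of the budget can one node of a large network receive within a given time?* We answer it for the class of all real matrices with $T\|A\|\le\tau$. Our contributions, summarized in Table I, are the following.

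- We give explicit upper bounds on both scores that depend only on $n$ and $\tau$.
- We prove that each score has a critical horizon. All scores are $O(1/n)$ up to and including it, and this fails at every longer horizon. It is the horizon beyond which the optimal allocation of some network strictly excludes a node.
- For fixed $\tau$ above the critical horizon, we determine the largest VCS to within $(1+o(1))/n$ and the largest AECS to within a factor depending on $\tau$.
- For growing $\tau$, we show that the largest VCS follows the Nyquist rate once $\tau/\log n\to\infty$, and we locate the horizon at which AECS can concentrate on one node.

**Table I. Largest score over all real $A$ with $T\|A\|\le\tau$, as $n\to\infty$**

| | VCS | AECS |
|---|---|---|
| Critical horizon | $1\le\tau_V\le\sqrt6$ | $1/2\le\tau_E<3$ |
| Fixed $\tau$, at most critical | $\Theta(1/n)$ | $\Theta(1/n)$ |
| Fixed $\tau$, above critical | $\dfrac{(1+o(1))\log n}{2n\log\log n}$ | $\Theta\Big(\sqrt{\dfrac{\log n}{n\log\log n}}\Big)$ |
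| Horizon needed for a score tending to $1$ | $(\pi+o(1))n$ | $\frac12\log n+O(\log\log n)$ |

Section II recalls the scores and earlier work. Section III contains the results and proofs, and Section IV concludes.

*Notation:* The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the spectral norm of a matrix, or the $L^2[0,1]$ norm of a function. The Frobenius (Hilbert–Schmidt) norm is $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. We write $e_i$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, and $\omega(c):=\int_0^1e^{2ct}dt$. Logarithms are natural.

## II. Preliminaries

### A. VCS and AECS

Let
$$W_i:=\int_0^Te^{At}e_ie_i^\top e^{A^\top t}dt,\qquad W(p):=\sum_{i=1}^np_iW_i .$$
A VCS minimizes $h(p)=-\log\det W(p)$, and an AECS minimizes $h(p)=\operatorname{tr}W(p)^{-1}$, over probability vectors $p$ with $W(p)\succ O$.

The scores depend on $A$ and $T$ only through $TA$, so **we set $T=1$ throughout**. For $n\ge2$ and $\tau>0$, define
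$$V(n,\tau):=\sup\{p_i:\ A\in\mathbb R^{n\times n},\ \|A\|\le\tau,\ p\text{ is a VCS of }A,\ 1\le i\le n\},$$
and define $E(n,\tau)$ in the same way for AECS.

It is convenient to remove the budget constraint. For $q\ge0$, put $H_A(q):=h(q)+\mathbf 1^\top q$, with value $+\infty$ if $W(q)$ is singular. By homogeneity, the scores are exactly the vectors $q/\mathbf 1^\top q$ with $q$ minimizing $H_A$. We call $(A,q)$ a *pair* if $q\ge0$ and $W:=W(q)\succ O$, and an *optimal pair* if $q$ minimizes $H_A$.

Set $\alpha=1$ for VCS and $\alpha=2$ for AECS. For a pair, define
$$\mathcal D:=\int_0^1e^{A^\top t}W^{-\alpha}e^{At}dt,\qquad d_i:=\mathcal D_{ii}=\operatorname{tr}(W^{-\alpha}W_i).$$
Then $\partial H_A/\partial q_i=1-d_i$, and $\sum_id_i=\operatorname{tr}(W^{-\alpha}G)$ with $G:=W(\mathbf 1)$. Taking a direct sum of pairs leaves every $d_i$ unchanged.

### B. Existing results

The following facts restate the equivalence theorem of optimal design [7], [8] and the uniqueness arguments of [1], [4], [6].

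**Proposition 1.**

(a) A pair is optimal if and only if $d_i\le1$ for all $i$, with equality whenever $q_i>0$. In that case, $\mathbf 1^\top q$ equals $n$ for VCS and $\operatorname{tr}W^{-1}$ for AECS.

(b) The optimal $W$ and $d_i$ are determined by $A$ and are continuous in $A$.

(c) If every eigenvalue of $A$ has imaginary part in $(-\pi,\pi)$, the optimal $q$ is unique and continuous in $A$.

*Proof.* Part (a) is the first-order condition for a convex function, combined with $\sum_iq_id_i=\operatorname{tr}W^{1-\alpha}$. The optimal $W$ is unique because $h$ is strictly convex in $W$. The function $H_A(q)$ is jointly continuous with values in $(-\infty,\infty]$ and is coercive locally uniformly in $A$. Hence minimizers exist, are locally bounded, and have only minimizers as limits. This gives (b).

The map $X\mapsto\int_0^1e^{At}Xe^{A^\top t}dt$ has eigenvalues $\int_0^1e^{(\lambda+\lambda')t}dt$, where $\lambda,\lambda'$ are eigenvalues of $A$. These are nonzero under the hypothesis of (c), so $W$ determines $q$. ∎

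Earlier analyses of the scores treat a fixed network or a special class. They cover $T\to0$ and symmetric or skew-symmetric $A$ [2], long horizons [3], [4], and perturbations of a given stable matrix [5]. Sato [3] identified VCS and AECS with D- and A-optimal designs. The classical argument for bounding design weights (see [8]) gives $p_i\le\operatorname{rank}(W_i)/n$ for VCS, which is vacuous when $(A,e_i)$ is controllable.

Several of our tools have precedents. Small Gramian eigenvalues were used to limit control by few nodes in [9], and were derived from polynomial approximation in [10]. The dimension count $\tau/\pi$ is that of Landau and Pollak [11] for band-limited signals. Lemma 6 below is closely related to the fast-control estimates of [12], [13]. Trélat and Zuazua [13] characterized the skew-symmetric systems having an isotropic single-input Gramian, and we use one in Theorem 5. These works concern Gramians and control costs, whereas we bound the entries of the optimal allocation.

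### C. Limitations of existing results and objectives

To our knowledge, the following points have not been addressed:

1. bounds on a score in terms of $n$ and $\tau$ alone;
2. the range of horizons for which all scores remain $O(1/n)$;
3. the size of the largest score beyond that range;
4. the horizon needed for one node to dominate.

## III. Analyses

Sections III-A and III-B treat points 1 and 2. Sections III-C and III-D treat point 3, and Section III-E treats point 4. We write
$$a_m:=m!\,(4/\tau)^m,\qquad \kappa=\kappa(n,\tau):=\min\{m\ge1:\ a_m\ge\sqrt n\}.$$

### A. Upper bounds for arbitrary networks

**Theorem 1.** For every integer $m\ge1$,
$$nV(n,\tau)\le m+2+\frac\tau\pi n^{1/m},\tag{1}$$
$$nE(n,\tau)^2\le e^{2\tau}\Big(m+2+\frac\tau\pi n^{2/m}\Big).\tag{2}$$
Moreover, if $\eta_m:=4(1+2\tau)n/a_m^2<1$, then
$$nV(n,\tau)\le m/(1-\eta_m).\tag{3}$$

The proof uses the *leverage* $\ell_i:=q_i\operatorname{tr}(W^{-1}W_i)$, which measures how many dimensions node $i$ controls.

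**Lemma 1.** Let $(A,q)$ be a pair with $\|A\|\le\tau$, and let $m\ge1$. The inequality
$$\ell_i\le k+\varepsilon^2q_i\operatorname{tr}(W^{-1}G)$$
holds in each of the following cases:

(a) $k=m$ and $\varepsilon=2\sqrt{1+2\tau}/a_m$;

(b) $\varepsilon>0$ is arbitrary and $k=m+1+\tau\varepsilon^{-1/m}/\pi$.

*Proof.* Suppose that $\mathcal U\subset L^2[0,1]$ is a subspace of dimension at most $k$ such that
$$\operatorname{dist}(y_i,\mathcal U)\le\varepsilon\|y\|\quad\text{whenever }\dot y=A^\top y.\tag{4}$$
Let $\Pi$ be the orthogonal projection onto $\mathcal U$. Define $(Yv)(t):=e^{A^\top t}W^{-1/2}v$ and $Y_i:=e_i^\top Y$. Then $\|Y\|_F^2=\operatorname{tr}(W^{-1}G)$, and $\sqrt{q_i}\,Y_i$ is a contraction because $q_iW_i\preceq W$. Therefore
$$\ell_i=q_i\|\Pi Y_i\|_F^2+q_i\|(I-\Pi)Y_i\|_F^2\le k+\varepsilon^2q_i\|Y\|_F^2 .$$
It remains to find $\mathcal U$. Note that $|y_i^{(m)}(t)|\le\tau^m\|y(t)\|$.

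(a) Take the polynomials of degree less than $m$. Interpolation at the $m$ Chebyshev points of $[0,1]$ has error at most $2\max|y_i^{(m)}|/(4^mm!)$. Since $|\frac d{dt}\|y(t)\|^2|\le2\tau\|y(t)\|^2$, we have $\max_t\|y(t)\|^2\le(1+2\tau)\|y\|^2$. This gives (4).

(b) Let $L:=\lfloor\tau\varepsilon^{-1/m}/(2\pi)\rfloor$. Take the span of the polynomials of degree at most $m$ and of $\cos2\pi lt$ and $\sin2\pi lt$ for $1\le l\le L$. By solving a triangular system, subtract from $y_i$ a polynomial of degree at most $m$ so that the remainder $z$ satisfies $z^{(j)}(0)=z^{(j)}(1)$ for $0\le j<m$. Then $z^{(m)}$ is $y_i^{(m)}$ minus its mean. By Parseval's identity, the part of the Fourier series of $z$ with frequencies above $L$ has norm at most $(2\pi(L+1))^{-m}\tau^m\|y\|\le\varepsilon\|y\|$. ∎

*Proof of Theorem 1.* For VCS, an optimal pair satisfies $\ell_i=q_i=np_i\le n$ and $\operatorname{tr}(W^{-1}G)\le n$. Lemma 1(b) with $\varepsilon=1/n$ gives (1), and Lemma 1(a) gives (3).

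For AECS, we may assume $e^\tau\le n$, since (2) is otherwise trivial. We use
$$\omega(-\tau)I\preceq G\preceq\omega(\tau)I,\qquad \omega(\tau)=e^{2\tau}\omega(-\tau).$$
Optimality gives $\operatorname{tr}(W^{-2}G)\le n$. Hence $\|W^{-1}\|_F^2\le n/\omega(-\tau)$ and, by the Cauchy–Schwarz inequality, $\operatorname{tr}(W^{-1}G)\le n\sqrt{\omega(\tau)}$.

The matrix $M:=q_iW^{-1/2}W_iW^{-1/2}$ satisfies $O\preceq M\preceq I$ and $\operatorname{tr}M=\ell_i$. Thus
$$q_i=q_id_i=\operatorname{tr}(W^{-1}M)\le\sqrt{n\ell_i/\omega(-\tau)}.$$
Since $\ell_i\le n$, it follows that $q_i\operatorname{tr}(W^{-1}G)\le n^2e^\tau\le n^3$. Lemma 1(b) with $\varepsilon=n^{-2}$ now gives $\ell_i\le m+2+\tau n^{2/m}/\pi$. Finally,
$$\mathbf 1^\top q=\operatorname{tr}W^{-1}\ge\frac{n^2}{\operatorname{tr}W}\ge\frac{n^2}{\omega(\tau)\mathbf 1^\top q},\quad\text{so}\quad\mathbf 1^\top q\ge\frac n{\sqrt{\omega(\tau)}}.\tag{5}$$
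Therefore $p_i\le e^\tau\sqrt{\ell_i/n}$, which proves (2). ∎

Thus VCS equals $\ell_i/n$, while AECS is bounded only by a multiple of $\sqrt{\ell_i/n}$. We shall see that this difference is attained.

### B. Critical horizons

Call node $i$ *redundant* if $d_i<1$ at the optimum. Such a node has score zero. Let $\tau_V$ (for VCS) and $\tau_E$ (for AECS) be the infimum of $\|A\|$ over matrices of all sizes that have a redundant node. We write $\tau_*$ for either constant.

**Theorem 2.** We have $1\le\tau_V\le\sqrt6$ and $1/2\le\tau_E<3$. For all $n$,
$$nV(n,\tau)\le12/\tau_V^2\quad\text{if }\tau\le\tau_V,\qquad nE(n,\tau)\le C\quad\text{if }\tau\le\tau_E,$$
where $C$ is an absolute constant.

We need three lemmas. The first makes the small-time result of [2] uniform in $n$.

**Lemma 2.** If $\|A\|\le1$, every VCS entry is positive and $np_i=1+O(\|A\|^2)$. If $\|A\|\le1/2$, every AECS entry is positive and $np_i=1+O(\|A\|)$. The implied constants are absolute.

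*Proof.* Put $\tau=\|A\|$. Suppose first that the optimal $q$ is positive, so that every $d_i=1$. Let $Q:=\operatorname{diag}(q)$ and $\rho:=q_{\max}/q_{\min}$.

*VCS.* Let $K_{ij}:=\iint_{[0,1]^2}(e^{A(s-t)})_{ij}^2\,ds\,dt$. Convexity of the matrix inverse gives $W^{-1}\preceq\int_0^1e^{-A^\top t}Q^{-1}e^{-At}dt$, and hence
$$1=d_i\le\sum_jK_{ji}/q_j.$$
The Cauchy–Schwarz inequality, applied to $1=\int_0^1\langle W^{-1/2}e^{As}e_i,W^{1/2}e^{-A^\top s}e_i\rangle ds$, gives
$$1\le\sum_jK_{ij}q_j.$$
The even and odd parts of $e^{A(s-t)}$ in $s-t$ are orthogonal. Thus each row or column sum of $K$ is at most
$$c_1:=\iint\cosh2\tau(s-t)\,ds\,dt\le\sinh^21<1.39.$$
The same sum without the diagonal entry is at most
$$c_2:=\iint\big[(\cosh\tau(s-t)-1)^2+\sinh^2\tau(s-t)\big]ds\,dt\le\sinh^21-4\cosh1+5<0.21.$$
Apply the first inequality at a largest entry of $q$ and the second at a smallest entry. This gives
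$$\max\{q_{\max},1/q_{\min}\}\le c_1+(\rho-1)c_2.\tag{6}$$
Since $(1.39+4\cdot0.21)^2<5$, we conclude that $\rho\ne5$.

*AECS.* Let $\widehat W:=\int_{-1/2}^{1/2}e^{As}Qe^{A^\top s}ds$ and $\sigma:=\sinh\tau/\tau$. Expanding the integrand in powers of $s$ gives $\|\widehat W-Q\|\le(\sigma-1)q_{\max}$. Convexity of the inverse gives $\|\widehat W^{-1}\|\le\sigma/q_{\min}$.

Put $z(s):=q_i\widehat W^{-1}e^{As}e_i$, with norms taken in $L^2[-\frac12,\frac12]$. Since $W=e^{A/2}\widehat We^{A^\top/2}$, the equation $d_i=1$ reads $q_i=\|e^{-A^\top/2}z\|$. Hence
$$e^{-\tau/2}\|z\|\le q_i\le e^{\tau/2}\|z\|.\tag{7}$$
The even part of $z$ is $e_i+\widehat W^{-1}[q_i(\cosh As-I)+Q-\widehat W]e_i$. Therefore
$$\|z_{\rm even}-e_i\|\le\rho\sigma\big(\cosh\tfrac\tau2+\sigma-2\big),\qquad\|z_{\rm odd}\|\le\frac{\rho\sigma\sinh(\tau/2)}{\sqrt3}.\tag{8}$$
If $\rho=3$ and $\tau\le1/2$, these bounds are below $0.24$ and $0.46$. Then (7) gives $\rho\le e^{1/2}\sqrt{1.24^2+0.46^2}/0.76<3$, a contradiction. Thus $\rho\ne3$.

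Now follow the matrices $\lambda A$ for $0\le\lambda\le1$. By Proposition 1(c), $q_{\min}/q_{\max}$ is continuous in $\lambda$. It starts at $1$ and never equals $1/5$ (VCS) or $1/3$ (AECS). Hence $q$ stays positive, with $\rho<5$ or $\rho<3$, respectively. The estimates follow from (6)–(8). ∎

The next lemma allows nodes of equal weight to pool their optimality conditions.

**Lemma 3 (Averaging).** Let $(A,q)$ be a pair, and let $q$ be constant on a set $S$ of nodes. There is an orthogonal $U$ such that passing to $(UAU^\top,q)$ replaces the numbers $d_i$, $i\in S$, by their mean and leaves the other $d_i$ unchanged.

*Proof.* An orthogonal $U$ acting only on the coordinates in $S$ commutes with $\operatorname{diag}(q)$. It therefore changes $W$ to $UWU^\top$ and $\mathcal D$ to $U\mathcal DU^\top$. By the Schur–Horn theorem [14], every real symmetric matrix is orthogonally similar to one with constant diagonal. Apply this to the $S\times S$ block of $\mathcal D$. ∎

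For the two-node network $B_b:=b\,e_2e_1^\top$, with $\beta:=b^2/12$, direct integration gives
$$\det W=q_1(q_2+\beta q_1),\qquad\operatorname{tr}W^{-1}=\frac1{q_1}+\frac{1+3\beta}{q_2+\beta q_1}.\tag{9}$$
At $q=(x,0)$, we have $d_2<1$ exactly when $x>\theta(b)$, where $\theta(b):=1/\beta$ for VCS and $\theta(b):=\sqrt{1+3\beta}/\beta$ for AECS.

**Lemma 4.** Let $0<b<\pi$. If an optimal pair has $\|A\|\le b$ and $q_1>\theta(b)$, then some matrix of norm at most $b$ has a redundant node.

*Proof.* Let $q^N$ minimize $z\mapsto NH_A(z)+H_{B_b}(z_1,0)$ over $z\ge0$. The second term is bounded below and is finite at $z=q$. Hence $H_A(q^N)\to H_A(q)$, and uniqueness gives $q^N\to q$. Fix $N$ with $q_1^N>\theta(b)$.

Form the direct sum of $N$ copies of $(A,q^N)$ and one copy of $(B_b,(q_1^N,0))$. The first-order conditions for $q^N$ say that $d$ has mean $1$ over the $N+1$ first nodes, and that all other nodes in the copies of $A$ satisfy Proposition 1(a). Averaging over the first nodes thus produces an optimal pair. The second node of $B_b$ is redundant in it. ∎

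*Proof of Theorem 2.* Lemma 2 gives the lower bounds on $\tau_*$. By Proposition 1(b), a redundant node stays redundant when $A$ is shrunk slightly. Hence no matrix with $\|A\|\le\tau_*$ has one.

For $b>\sqrt6$, (9) shows that $(B_b,(2,0))$ is optimal for VCS with $d_2<1$. Thus $\tau_V\le\sqrt6$. For AECS, the one-node system $A=-3$ has $q=\omega(-3)^{-1/2}>\sqrt6>2\sqrt{13}/3=\theta(3)$. Lemma 4 then gives $\tau_E<3$.

Since $\tau_*<\pi$, Lemma 4 with $b=\tau_*$ shows that $q_i\le\theta(\tau_*)$ for every optimal pair with $\|A\|\le\tau_*$. This is the claim for VCS. For AECS, combine it with (5). ∎

Conversely, a single redundant node lets us embed a small system in a large network without changing the weight of its main input.

**Lemma 5 (Completion).** Fix $\tau_0\in(\tau_*,\pi)$. There is a constant $C_0$ with the following property. Let $(B,q)$ be a pair with $s$ nodes and $d_1=1$. For $j\ge2$, suppose that $q_j=0$ (VCS) or $q_j\in\{0,1\}$ (AECS). If
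$$n\ge C_0\Big(s+\sum_jd_j\Big),$$
then there is an optimal pair $(A,\hat q)$ with $n$ nodes such that $\|A\|\le\max\{\|B\|,\tau_0\}$, $\hat q_1=q_1$, and $\hat q_j\le C_0$ for $j\ge2$.

*Proof.* Fix an optimal pair of norm at most $\tau_0$ with a redundant node. Choose $\eta>0$ so that this node has $d\le1-\eta$ and
$$[1-\eta,1+\eta]\subset\{1/\omega(c):|c|\le\tau_0\}.$$
Put $N:=\lceil(s+\sum_jd_j)/\eta\rceil$, and add $N$ copies of the fixed pair to $(B,q)$. Average over the $N$ copies of the redundant node together with the zero-weight nodes of $B$. The resulting mean is at most $1$.

For AECS, let $x$ be the sum of $d_j-1$ over the nodes $j\ge2$ of $B$ with $q_j=1$. Then $|x|\le N\eta$. An isolated node with self-loop $c$ and weight $1$ has $d=1/\omega(c)$. Add $N$ such nodes with $d=1-x/N$, and average them with those nodes of $B$. The resulting mean is $1$.

The pair is now optimal and has $O(s+\sum_jd_j)$ nodes. Pad it to size $n$ with isolated nodes without self-loops, for which $q=d=1$. ∎

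**Remark 1.** Let $(A,q)$ be optimal for VCS. Let $S$ be diagonal, with $S_{jj}=\lambda>1$ where $q_j=0$ and $S_{jj}=1$ elsewhere. Passing to $SAS^{-1}$ changes $W_j$ to $S_{jj}^{-2}SW_jS$ and $d_j$ to $S_{jj}^{-2}d_j$. The pair stays optimal, and every zero-weight node becomes redundant. Letting $\lambda\to1$ shows that $\tau_V$ is also the infimum of the horizons at which a VCS entry can vanish.

### C. VCS beyond the critical horizon

**Theorem 3.** Fix $\tau>\tau_V$. For all sufficiently large $n$,
$$\kappa\le nV(n,\tau)\le\kappa+1+O(1/\kappa).$$
In particular, $V(n,\tau)=(1+o(1))\log n/(2n\log\log n)$.

Let $P_m$ be the orthonormal Legendre polynomial of degree $m$ on $[0,1]$. Its explicit coefficients [15] give
$$|P_m^{(j)}(0)|=\sqrt{2m+1}\,\frac{(m+j)!}{j!\,(m-j)!}.$$
Comparing consecutive values of $j$, and using $\binom{2m}m\le4^m/\sqrt{2m+1}$, we obtain
$$|P_m^{(m-l)}(0)|\le\frac{|P_m^{(m)}(0)|}{2^l\,l!},\qquad m^m\le|P_m^{(m)}(0)|\le4^mm!.\tag{10}$$

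**Lemma 6.** The directed path $B=\tau\sum_{j=1}^{s-1}e_{j+1}e_j^\top$ satisfies $\operatorname{tr}W_1^{-1}\le e^\tau\sum_{m=0}^{s-1}a_m^2$. Consequently, for VCS, the pair $(B,se_1)$ satisfies
$$d_1=1,\qquad\sum_jd_j\le\frac{e^{3\tau}}s\sum_{m=0}^{s-1}a_m^2.\tag{11}$$

*Proof.* For $v=(v_0,\dots,v_{s-1})$, we have $v^\top W_1v=\|\sum_jv_j(\tau t)^j/j!\|^2$. The vectors $v^{[m]}:=(\tau^{-j}P_m^{(j)}(0))_j$, $m<s$, are an orthonormal basis for this form. Hence $\operatorname{tr}W_1^{-1}=\sum_m\|v^{[m]}\|^2$. By (10), $\|v^{[m]}\|\le e^{\tau/2}a_m$. Since $G\preceq e^{2\tau}I$, (11) follows. ∎

*Proof of Theorem 3.* Stirling's formula gives $\kappa\sim\log n/(2\log\log n)$. Since $a_{\kappa+1}\ge4(\kappa+1)\sqrt n/\tau$, we have $\eta_{\kappa+1}=O(\kappa^{-2})$. Inequality (3) gives the upper bound.

For $m<\kappa$ we have $a_m^2<n$, and $a_m\ge2a_{m-1}$ once $m\ge\tau/2$. Thus $\sum_{m<\kappa}a_m^2=O(n)$. With $s=\kappa$, (11) gives $s+\sum_jd_j=o(n)$. Lemma 5, with any admissible $\tau_0\le\tau$, yields an $n$-node network with $np_1=\kappa$. ∎

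The transition is therefore discontinuous: $\sup_nnV(n,\tau)$ is at most $12$ at $\tau=\tau_V$ and is infinite for every $\tau>\tau_V$.

Averaging may introduce negative edge weights. At a somewhat longer horizon they are unnecessary.

**Proposition 2.** There are acyclic $n$-node networks with nonnegative weights and $\|A\|\le10$ in which one node has VCS at least $(1-o(1))\log n/(2n\log\log n)$.

*Proof.* Fix $\varepsilon\in(0,1)$, and put $s:=\lfloor(1-\varepsilon)\log n/(2\log\log n)\rfloor$ and $N:=2\lfloor(n-1)/(4s)\rfloor$. Let $v:=\mathbf 1/\sqrt N\in\mathbb R^N$, and obtain $u$ by reversing half of the signs of $v$. Take a scalar state $x_0$ and states $x_j,z_j\in\mathbb R^N$ for $1\le j\le s$, with
$$\dot x_0=0,\qquad\dot x_j=0,\qquad\dot z_j=4(I+vv^\top-uu^\top)x_j+w_j,$$
where $w_1=(v+u)x_0$ and $w_j=(vv^\top+uu^\top)z_{j-1}$ for $j\ge2$. This network is acyclic, its weights are nonnegative, and its norm is at most $8+\sqrt2$.

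Let $q'$ equal $1$ on the $x$-nodes and $0$ on the $z$-nodes. Let $\mathcal X$ be spanned by the $x_0$-direction and by the directions $u,v$ in every block. Both $A$ and $\operatorname{diag}(q')$ preserve $\mathcal X$ and $\mathcal X^\perp$. On $\mathcal X^\perp$, the system consists of copies of $(B_4,(1,0))$, for which $d_2=3/4$.

On $\mathcal X$, the coordinates $x_0,u^\top z_1,\dots,u^\top z_s$ form a unit-weight path driven only by the input at $x_0$. Given a unit target in $\mathcal X$, Lemma 6 shows that this input sets the path coordinates with energy at most
$$\Lambda:=e\sum_{m\le s}(4^mm!)^2=n^{1-\varepsilon+o(1)}.$$
It displaces the other coordinates by $O(\sqrt\Lambda)$.

The other inputs correct this with energy $O(\Lambda)$. Indeed, the $u^\top x_j$ are independent integrators. The vectors $\xi=(v^\top x_j)_j$ and $\zeta=(v^\top z_j)_j$ respond to these inputs through $\dot\zeta=J\zeta+8\xi$, where $J$ is a shift and $\dot\xi$ is the input. We choose $\zeta$ to be the cubic with the required end values and end derivatives, and solve for $\xi$. Hence $W(q')^{-1}$ has norm $O(\Lambda)$ on $\mathcal X$.

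Each $z$-node has squared projection $2/N$ onto $\mathcal X$. Thus it has $d\le3/4+O(\Lambda/N)<1$ at $q'$ for large $n$.

Let $q$ be optimal. If the matrices $q_jW_j$, $j\ne i$, all vanish on a subspace of dimension $m$, then $q_iW^{-1}W_i$ is the identity there, and so $q_i=\ell_i\ge m$. For a node $i$ without incoming edges, this applies to the span of $e_i$. Hence $q\ge q'$ and $W(q)^{-1}\preceq W(q')^{-1}$, so all $z$-nodes are redundant. The same observation now applies to the $s+1$ path directions and gives $q_{x_0}\ge s+1$. Pad the network with isolated nodes, and let $\varepsilon\to0$ slowly. ∎

### D. AECS beyond the critical horizon

**Theorem 4.** Fix $\tau>\tau_E$. There are $c,C>0$, depending only on $\tau$, such that for all sufficiently large $n$,
$$c\sqrt{\frac{\log n}{n\log\log n}}\le E(n,\tau)\le C\sqrt{\frac{\log n}{n\log\log n}}.$$

To attain (2), one node must help to control many equally expensive directions. We construct them using the following estimate.

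**Lemma 7.** Let $r\ge1$ and $\psi=\sum_{j=0}^rc_jP_r^{(j)}$. Then $|c_j|\le(2/r)^j\|\psi\|$ for every $j$.

*Proof.* Put $u_j:=\frac{(r-j)!}{(r+j)!}(t-t^2)^jP_r^{(j)}$. The differentiated Legendre equation
$$\big((t-t^2)^jP_r^{(j)}\big)'=-(r+j)(r-j+1)(t-t^2)^{j-1}P_r^{(j-1)}$$
gives $u_j'=-u_{j-1}$. For $j\ge1$, $u_j$ vanishes at both endpoints. Integration by parts shows that $\langle u_j,P_r^{(l)}\rangle$ equals $0$ for $l>j$, $1$ for $l=j$, and $\langle u_{j-l},P_r\rangle$ for $l<j$.

The case $l=j$, together with $t-t^2\le1/4$ and $r!/(r-j)!\ge(r/e)^j$, gives
$$\|u_j\|^2\le4^{-j}\frac{(r-j)!}{(r+j)!}\le r^{-2j}.$$
Pairing $\psi$ with $u_j$ now yields $r^j|c_j|\le\|\psi\|+\sum_{l<j}r^l|c_l|$. The claim follows by induction. ∎

*Proof of Theorem 4.* The upper bound is (2) with $m=\lceil4\log n/\log\log n\rceil$. For the lower bound, let $n$ be large and put
$$k:=\Big\lfloor\frac{\log n}{200\log\log n}\Big\rfloor,\quad r:=40k,\quad\nu:=\pi k,\quad\mu:=c_0\sqrt{n/k},\quad P:=P_r.$$
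The constant $c_0>0$ is chosen in Step 3.

*Step 1: The system.* By (10), $\sum_j4^jP^{(j)}(0)^2\le n^{2/5+o(1)}<\mu$. Hence there is $\lambda\in(0,1/2]$ with
$$\sum_{j=0}^r\lambda^{-2j}P^{(j)}(0)^2=\mu.$$
Define $F$ on $\mathbb R^{r+1}$ by $(Fx)_j=\lambda x_{j+1}$ for $0\le j<r$ and $(Fx)_r=0$. For a polynomial $\phi$ of degree at most $r$, put $w(\phi):=\mu^{-1/2}(\lambda^{-j}\phi^{(j)}(0))_{j=0}^r$. Then $\|w(P)\|=1$ and
$$e^{Ft}w(\phi)=\mu^{-1/2}\big(\lambda^{-j}\phi^{(j)}(t)\big)_{j=0}^r.$$

For $1\le m\le k$, let $\chi_m(t):=\sqrt2\cos\pi mt$. Let $\phi_m$ be the polynomial of degree at most $r$ that satisfies $\phi_m^{(j)}(0)=\chi_m^{(j)}(0)$ for $j<r$ and $w(\phi_m)\perp w(P)$. The orthogonality condition and (10) give $|\phi_m^{(r)}|\le\sqrt2\sum_{j<r}\nu^j\le\sqrt2\nu^r$. Taylor's theorem then gives $|\phi_m^{(j)}-\chi_m^{(j)}|\le3\nu^r/(r-j)!$ on $[0,1]$. Since $r^j(r-j)!\ge r!\ge(r/e)^r$,
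$$\sum_{j=0}^r(2/r)^j\|\phi_m^{(j)}-\chi_m^{(j)}\|\le6(2e\nu/r)^r\le\delta:=6\cdot2^{-r}.\tag{12}$$
Moreover, $\mu\ge(r/\lambda)^{2r}$ implies $\|w(\phi_m)\|\le2(\nu/r)^r\le\delta$. The stacked vector $\mathbf w:=(w(\phi_m))_{m=1}^k$ therefore has norm at most $1/2$.

For $\gamma>0$, consider
$$\dot x_0=\gamma u_0,\qquad\dot x_m=Fx_m+w(\phi_m)u_0+w(P)u_m\quad(1\le m\le k),$$
where $x_0$ is scalar. Its $k+1$ input vectors are mutually orthogonal. Normalize them and extend them to an orthonormal basis. In this basis, the system is described by $(B,q)$ with
$$\|B\|\le1/2,\qquad q=(\gamma^2+\|\mathbf w\|^2,1,\dots,1,0,\dots,0).$$
We continue to compute in the original coordinates.

*Step 2: The contribution of $u_0$.* On the states $x_1,\dots,x_k$, let $R$ be the Gramian of $u_1,\dots,u_k$, and let $\Gamma u:=\int_0^1e^{(I_k\otimes F)t}\mathbf w\,u(t)\,dt$. Given $v=(v_{mj})$, put $c_{mj}:=\mu^{-1/2}\lambda^{-j}v_{mj}$ and $\rho_m:=\|\sum_jc_{mj}P^{(j)}\|$. Then
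$$v^\top Rv=\|\rho\|^2,\qquad\Gamma^*v=\sum_{m,j}c_{mj}\phi_m^{(j)},\qquad|c_{mj}|\le(2/r)^j\rho_m,$$
where the last inequality is Lemma 7.

It follows that $R\succ O$ and that the diagonal entry of $R^{-1}$ indexed by $(m,j)$ is at most $\mu r^{-2j}$. The matrix $R^{-1}$ is block diagonal with $k$ blocks, each of trace at most $2\mu$. Thus
$$\|R^{-1}\|_F\le2\mu\sqrt k.\tag{13}$$
For fixed $j$, the functions $\chi_m^{(j)}$ are orthogonal and have norm at most $\nu^j$. With (12), this gives
$$\|\Gamma^*v\|\le\Big(\sum_{j\ge0}(2\nu/r)^j+\delta\sqrt k\Big)\|\rho\|\le\sqrt2\,\|\rho\|.$$
Hence $\Gamma\Gamma^*\preceq2R$.

Let $\Pi$ subtract the mean of a function, and put $\Gamma_0:=\Gamma\Pi$ and $S:=R+\Gamma_0\Gamma_0^*$. Then $\Gamma_0^*R^{-1}\Gamma_0\preceq2I$ and
$$R^{-1}\Gamma_0=S^{-1}\Gamma_0\,(I+\Gamma_0^*R^{-1}\Gamma_0).$$
Since $P$ is orthogonal to its derivatives, $R^{-1}e_{m0}=\mu e_{m0}$. Therefore $\Gamma_0^*R^{-1}e_{m0}=\sqrt\mu\,\Pi\phi_m$, which has norm at least $\sqrt\mu(1-\delta)$ by (12). Consequently,
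$$\|S^{-1}\Gamma_0\|_F^2\ge\tfrac19\|R^{-1}\Gamma_0\|_F^2\ge k\mu/10.\tag{14}$$

*Step 3: The optimality conditions.* Put $\xi:=\Gamma1$, so that $\|\xi\|\le e^{1/2}\|\mathbf w\|\le1$, and put $L:=(-\xi/\gamma,\ I)$. The full Gramian is positive definite, with
$$W=\begin{pmatrix}\gamma^2&\gamma\xi^\top\\ \gamma\xi&S+\xi\xi^\top\end{pmatrix},\qquad W^{-1}=\begin{pmatrix}\gamma^{-2}&0\\0&O\end{pmatrix}+L^\top S^{-1}L.$$
The input map of $u_0$ is $\widetilde\Gamma u=(\gamma\langle u,1\rangle,\Gamma u)$, and $L\widetilde\Gamma=\Gamma_0$. Hence
$$q_1d_1=\|W^{-1}\widetilde\Gamma\|_F^2=\|S^{-1}\Gamma_0\|_F^2+\gamma^{-2}\big(1+\|\Gamma_0^*S^{-1}\xi\|^2\big).$$
Neither $S$, $\Gamma_0$, nor $\xi$ depends on $\gamma$. The right side decreases from $+\infty$ as $\gamma$ grows, while $q_1=\gamma^2+\|\mathbf w\|^2$ increases to $+\infty$. We can thus choose $\gamma$ so that $d_1=1$.

By (14), $q_1\ge k\mu/10=c_0\sqrt{kn}/10$. In particular, $\gamma\ge1$ for large $n$, so $\|L\|^2\le2$. From $S^{-1}\preceq R^{-1}$ and (13), we get $\|W^{-1}\|_F\le5\mu\sqrt k$. Therefore
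$$\sum_jd_j\le e\|W^{-1}\|_F^2\le25e\,c_0^2\,n.$$
The pair has $1+k(r+1)=o(n)$ nodes. Fix $\tau_0\in(\tau_E,\min\{\tau,\pi\})$, and take $c_0$ with $25e\,c_0^2C_0\le1/2$. Lemma 5 gives a network of norm at most $\tau$ with $p_1\ge q_1/(q_1+C_0n)\ge c\sqrt{k/n}$. ∎

Thus, for fixed $\tau$ above both critical horizons, the largest AECS has the order of the square root of the largest VCS.

### E. Horizons growing with the network size

#### 1) VCS

**Theorem 5.** The following statements hold with absolute implied constants.

(a) For all $n$ and $\tau$, $nV(n,\tau)\ge\min\{n,\lceil\tau/\pi\rceil\}$.

(b) If $\tau\ge\log n$, then $nV(n,\tau)\le\tau/\pi+O(\sqrt{\tau\log n})$.

(c) If $\tau\ge3$, then $nV(n,\tau)=\Theta(\min\{n,\kappa(n,\tau)\})$.

*Proof.* (a) Let $k:=\min\{n,\lceil\tau/\pi\rceil\}$. Take a real skew-symmetric $k\times k$ matrix $\Omega$ with eigenvalues $\mathrm i\pi(k+1-2j)$, $1\le j\le k$. Then $\|\Omega\|=\pi(k-1)<\tau$. Choose orthonormal eigenvectors $z_j$ closed under conjugation, and choose real orthonormal coordinates in which $e_1=k^{-1/2}\sum_jz_j$.

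The eigenvalues differ by nonzero multiples of $2\pi\mathrm i$, so $W_1=I/k$, as in [13]. For $q=ke_1$ we have $W=I$ and $d_j=1$ for all $j$, so this pair is optimal. By Remark 1, an arbitrarily small change of $\Omega$ makes nodes $2,\dots,k$ redundant, and then $ke_1$ is the only optimum. Add $n-k$ isolated nodes.

(b) Use (1) with $m=\lceil\sqrt{\tau\log n}\rceil$, for which $n^{1/m}\le1+2(\log n)/m$.

(c) Since $1\le nV\le n$, we may assume that $n$ is large. We use $a_{2m}\ge a_m^2$ and $(4m/(e\tau))^m\le a_m\le(4m/\tau)^m$.

For the upper bound, assume $\kappa\le n$. Since $a_\kappa>1$, we have $\tau<4n$. Also $a_{4\kappa}\ge n^2$, so $\eta_{4\kappa}\le1/2$. Inequality (3) gives $nV\le8\kappa$.

For the lower bound, note that $\kappa\le\lceil\max\{2\tau,\log n\}\rceil$. If $\tau\ge\frac1{12}\log n$, part (a) suffices. Otherwise, put $s:=\lceil\kappa/2\rceil$. For $m<s$, we have $a_m^2\le a_{2m}<\sqrt n$, so (11) gives $\sum_jd_j\le n^{3/4}$. Lemma 5 with $\tau_0=3$ yields $nV\ge s$. ∎

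By (a) and (b), $V(n,\tau)\sim\min\{1,\tau/(\pi n)\}$ whenever $\tau/\log n\to\infty$. Here $\tau/\pi$ is the number of Nyquist samples of a signal with angular bandwidth $\|A\|$ and duration $T$, although $A$ need not be oscillatory or normal.

#### 2) AECS

**Theorem 6.** Let $n\to\infty$. If $\tau\le\frac12\log n-\log\log n$, then $E(n,\tau)\to0$. If $\tau\ge\frac12\log n+\log\log n$, then $E(n,\tau)\to1$.

*Proof.* In the first case, (2) with $m=\lceil\log n\rceil$ gives $E^2=O(1/\log n)$.

In the second case, $\omega(\tau)/n\to\infty$. Take $A=B_b\oplus\tau I_{n-2}$ with $\beta=b^2/12=2/(n-1)$. Then $\|A\|=\tau$ for large $n$. For $q=(x,y,\dots,y)$, (9) gives
$$H_A(q)=\frac1x+\frac{1+3\beta}{y+\beta x}+\frac{n-2}{\omega(\tau)y}+x+(n-1)y.$$
This function has a minimizer with $x,y>0$. With $d_2=(1+3\beta)/(y+\beta x)^2$, the minimizer satisfies
$$x^{-2}+\beta d_2=1,\qquad d_2+\frac{n-2}{\omega(\tau)y^2}=n-1.$$
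Averaging over the last $n-1$ nodes therefore produces an optimal pair.

The first equation gives $d_2\le1/\beta=(n-1)/2$, and hence $y+\beta x\ge\sqrt\beta$. The second then gives $y^2\le2/\omega(\tau)=o(\beta)$. Thus $(n-1)y/x=2y/(\beta x)\to0$, which means that $p_1\to1$. ∎

**Remark 2.** The lower bounds do not exploit nonuniqueness of the scores. Uniqueness was arranged directly in Theorem 5(a), and every other network constructed above satisfies the hypothesis of Proposition 1(c).

## IV. Concluding Remarks

### A. Summary

We have determined how large one controllability score can be among real networks with $T\|A\|\le\tau$. All scores remain $O(1/n)$ for exactly as long as no network has a redundant node. At fixed horizons beyond this point, the largest VCS exceeds the average by a factor asymptotic to $\log n/(2\log\log n)$. For AECS, the factor has order $\sqrt{n\log n/\log\log n}$. This gives a worst-case counterpart to the narrower range of VCS observed in [2], without any symmetry assumption.

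### B. Open Questions

The exact values of $\tau_V$ and $\tau_E$ remain unknown, as does the leading constant in Theorem 4. Our upper bounds apply to the Laplacian dynamics used for brain networks in [2], but we have not shown that they are sharp within that class or for networks of bounded degree.
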